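\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\inp}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bbr}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of the convergence rates of the G\"uler-type accelerated proximal gradient, linearized augmented Lagrangian and linearized alternating direction methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Hou, Cai and Sun recently proposed G\"uler-type accelerated versions of the proximal gradient method (GPGM), the linearized augmented Lagrangian method (GLALM) and the linearized alternating direction method of multipliers (GLADMM). Their main theorem bounds the objective error and the infeasibility of GLADMM by $O(L/N^2)+O(1/N)$. We give a short, self-contained proof of this theorem, and the same computation proves their theorems on GPGM and GLALM. The multiplier in these methods is proportional to the constraint residual at the averaged iterate, so its squared norm is a quadratic penalty. We bound the penalized objective by adding two inequalities to the expansion of a squared norm. No gap function, comparison multiplier or three-point identity is needed. For GLADMM the proof also improves two of the three constants, widens the parameter range and allows an infeasible starting point.
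\end{abstract}

\noindent\textbf{Keywords:}\quad G\"uler-type acceleration; Convergence rate; Quadratic penalty; Linearized augmented Lagrangian; Linearized alternating direction method

\medskip
\noindent\textbf{AMS subject classifications:}\; 90C25; 90C30; 65K05

\section{Introduction}

Nesterov's accelerated gradient method \cite{nesterov} minimizes a smooth convex function at the rate $O(1/k^2)$. G\"uler \cite{guler} carried the idea over to the proximal point algorithm, where there is room for an additional extrapolation. Zhou, Hou, Cai and Sun \cite{zhcs} brought an extrapolation of this kind to gradient-based methods. After a proximal step with center $\hat x^k$ has produced $x^{k+1}$, they choose the next center as
\[
\hat x^{k+1}=\hat x^k+(2-\alpha)(x^{k+1}-\hat x^k).
\]
This has the form of the classical over-relaxation step \cite{eb}, and $\alpha=1$ switches it off.

Three problems are treated in \cite{zhcs}. In all of them $X$ and $Y$ are closed convex sets, $g$ is proper, closed and convex, and $f:\bbr^n\to\bbr$ is convex and differentiable with
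\begin{equation}\label{smooth}
f(x')\le f(x)+\inp{\nabla f(x),x'-x}+\frac L2\norm{x'-x}^2\qquad\text{for all }x,x'\in\bbr^n.
\end{equation}
The first is the composite problem
\begin{equation}\label{P1}
\min_{x\in X}\;F(x):=f(x)+g(x),
\end{equation}
for which GPGM extends the accelerated proximal gradient method (PGM) of \cite[Section 3.1]{tseng}. The second is
\begin{equation}\label{P2}
\min_{x\in X}\;F(x):=f(x)+g(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
for which GLALM extends Xu's accelerated linearized augmented Lagrangian method (LALM) \cite{xu}; see \cite{bai} for another combination of acceleration and relaxation. Both methods converge at the rate $O(1/k^2)$ \cite[Theorems 3.1 and 4.1]{zhcs}.

The third is the two-block problem
\begin{equation}\label{P3}
\min_{x\in X,\,y\in Y}\;F(x,y):=f(x)+g(y)\quad\text{s.t.}\quad By-Ax=b,
\end{equation}
for which GLADMM extends the accelerated linearized ADMM (AL-ADMM) of Ouyang, Chen, Lan and Pasiliao \cite{oclp}. Let $(x^*,y^*,z^*)$ be a KKT point and put $\rho=\max\{1+\norm{z^*},2\norm{z^*}\}$. The main theorem \cite[Theorem 5.1]{zhcs} states that $|F(x^N_{ag},y^N_{ag})-F(x^*,y^*)|$ and $\norm{By^N_{ag}-Ax^N_{ag}-b}$ are both at most
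\begin{equation}\label{source}
\frac{2L\norm{x^1-x^*}^2}{\alpha(2-\alpha)N(N-1)}
+\frac{\kappa\rho^2}{\gamma(2-\xi)(N-1)}
+\frac{2\gamma\norm{By^1-By^*}^2}{(2-\beta)(N-1)}.
\end{equation}
Here $(x^N_{ag},y^N_{ag})$ is the output of the method, which we recall in Section~\ref{sec:admm}. The conditions on the parameters, including those that the theorem inherits from \cite[Lemma 5.1]{zhcs}, are
\begin{equation}\label{sourcepar}
\gamma>0,\qquad 0<\alpha<1,\qquad 3/2\le\xi<2,\qquad 1/\xi\le\beta<1,\qquad \kappa>1.
\end{equation}

The proofs for the constrained problems in \cite{zhcs} follow \cite{oclp,xu}. They bound a Lagrangian gap for an arbitrary comparison multiplier $z$ and then maximize over a ball of such multipliers. Inner products are first converted into distances from the proximal points, and these are converted again into distances from the extrapolated points. Sabach and Teboulle \cite{st} simplified and unified the analysis of many Lagrangian methods, and Zhang, Song, Pang and Yang \cite{zspy} recently gave a short version with general weights. These frameworks also use a comparison multiplier, and they assume an inequality for the primal step that must be verified for each method. In both, the point that enters the average is also the next proximal center, so as stated they do not cover the G\"uler-type step.

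Our starting point is that the multiplier, which starts at zero, is a weighted sum of constraint residuals. The residual at the averaged iterate is the same sum up to a scalar factor. The squared norm of the multiplier is therefore a quadratic penalty, and one can estimate the penalized objective much as in the unconstrained case. This viewpoint was developed by Malitsky \cite{malitsky} for the primal-dual hybrid gradient method, and his analysis is the closest in spirit to ours. The relation between multiplier and residual also underlies the feasibility estimate of \cite{oclp}, and Tran-Dinh \cite{trandinh} builds accelerated alternating methods directly on a quadratic penalty. We handle the averaging step by Tseng's lower-model argument \cite{tseng}.

The contributions of this paper are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item We prove one estimate for the penalized objective (Lemma~\ref{key}). All terms are written around the current proximal centers, so the extrapolation requires no separate argument. The three theorems of \cite{zhcs} follow by substituting parameters.
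\item For GLADMM we obtain \eqref{source} without the factor $\kappa$ in the second term and without the factor $2$ in the third, under weaker conditions than \eqref{sourcepar}.
\item The estimate holds whether or not a Lagrange multiplier exists. It also shows where the partial rates $O(1/N^2)$ and $O(1/N^{3/2})$ compared in \cite{zhcs} come from.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{The two proofs compared.}\label{tab}
\medskip
\begin{tabular}{p{0.21\textwidth}p{0.38\textwidth}p{0.30\textwidth}}
\toprule
 & Proof in \cite{zhcs} & This paper\\
\midrule
One-step estimates & one for each method & one for all three\\
Quantity bounded & gap function, for every multiplier $z$ & penalized objective\\
Norm identities & three- and four-point identities, then another for each extrapolated variable & expansion of $\norm{u+v}^2$\\
Residual term & supremum over a ball of multipliers & contained in the estimate\\
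\bottomrule
\end{tabular}
\end{table}

Section~2 puts the three methods in a common form and proves the estimate. Sections~3--5 deduce the rates of GPGM, GLALM and GLADMM, with the theorems numbered as in \cite{zhcs}. Section~6 concludes.

\section{Notation and the penalty estimate}

We write $\inp{\cdot,\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $\iota_X$ for the function equal to $0$ on $X$ and $+\infty$ elsewhere. Problems \eqref{P1}--\eqref{P3} are instances of
\begin{equation}\label{P}
\min_{w=(x,y)}\;F(w):=f(x)+h_1(x)+h_2(y)\quad\text{s.t.}\quad R(w):=By-Ax-b=0,
\end{equation}
where $h_1,h_2$ are proper convex functions. A point $w^*$ is \emph{feasible} if $R(w^*)=0$ and $F(w^*)<\infty$. A \emph{KKT point} $(w^*,z^*)$ consists of a feasible point and a multiplier such that
\begin{equation}\label{kkt}
F(w)-F(w^*)\ge\inp{z^*,R(w)}\qquad\text{for all }w.
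\end{equation}
As above, $\rho=\max\{1+\norm{z^*},2\norm{z^*}\}$.

We use the first-order optimality condition in the following form. If $u^+$ minimizes $\varphi+\psi$, with $\varphi$ proper convex and $\psi$ differentiable, then
\begin{equation}\label{opt}
\varphi(u^+)-\varphi(u)\le\inp{\nabla\psi(u^+),u-u^+}\qquad\text{for all }u.
\end{equation}
To see this, compare $u^+$ with $u^++t(u-u^+)$ and let $t\downarrow0$.

Algorithm~\ref{alg} contains the three methods of \cite{zhcs}. As there, the minimizers are assumed to exist. When $B=0$ and $h_2=0$, the variable $y$ and the parameter $\beta$ play no role.

\begin{algorithm}[ht]
\caption{The common form of GPGM, GLALM and GLADMM}\label{alg}
\textbf{Input:} $w^1=(x^1,y^1)$, $\alpha\in[0,2)$, $\beta\in(0,2)$, $\sigma>0$, and sequences $a_k>0$, $\lambda_k>0$, $\eta_k\ge0$.

Set $(\hat x^1,\hat y^1)=w^1_{ag}=w^1$, $\hat z^1=0$ and $S_0=0$.

For $k=1,2,\dots$, set $S_k=S_{k-1}+a_k$ and $\theta_k=a_k/S_k$, and compute
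\begin{align}
&x^k_{md}=(1-\theta_k)x^k_{ag}+\theta_k\hat x^k,\label{md}\\
&x^{k+1}\in\argmin_x\;\inp{\nabla f(x^k_{md}),x}+h_1(x)+\inp{\hat z^k,Ax}
+\tfrac{\lambda_k}2\norm{R(x,\hat y^k)}^2+\tfrac{\eta_k}2\norm{x-\hat x^k}^2,\label{xstep}\\
&y^{k+1}\in\argmin_y\;h_2(y)-\inp{\hat z^k,By}+\tfrac{\lambda_k}2\norm{R(x^{k+1},y)}^2,\label{ystep}\\
&\hat x^{k+1}=\hat x^k+(2-\alpha)(x^{k+1}-\hat x^k),\qquad
\hat y^{k+1}=\hat y^k+(2-\beta)(y^{k+1}-\hat y^k),\label{hat}\\
&\hat z^{k+1}=\hat z^k-\sigma a_kR(w^{k+1}),\label{zstep}\\
&w^{k+1}_{ag}=(1-\theta_k)w^k_{ag}+\theta_kw^{k+1},\label{ag}
\end{align}
where $w^k=(x^k,y^k)$ and $w^k_{ag}=(x^k_{ag},y^k_{ag})$.

\textbf{Output:} $w^{k+1}_{ag}$.
\end{algorithm}

By \eqref{ag}, $w^{k+1}_{ag}$ is the average of $w^2,\dots,w^{k+1}$ with weights $a_1,\dots,a_k$. Since $R$ is affine, \eqref{zstep} gives
\begin{equation}\label{mult}
\hat z^{k+1}=-\sigma\sum_{i=1}^ka_iR(w^{i+1})=-\sigma S_kR(w^{k+1}_{ag}).
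\end{equation}

\begin{lemma}[Penalty estimate]\label{key}
Let $w^*=(x^*,y^*)$ be feasible, and let $K\ge1$ and $p,q\ge0$. Suppose that, for $k=1,\dots,K$, we have $a_k\eta_k=p$, $L\theta_k\le\alpha\eta_k$, and either
\begin{itemize}
\item[\rm(a)] $B=0$ and $\sigma a_k\le2\lambda_k$, or
\item[\rm(b)] $a_k\lambda_k=q$ and $\sigma a_k\le(2-1/\beta)\lambda_k$.
\end{itemize}
Put $D_k=\frac p{2-\alpha}\norm{\hat x^k-x^*}^2+\frac q{2-\beta}\norm{B\hat y^k-By^*}^2$. Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{pen}
F(w^{K+1}_{ag})-F(w^*)+\frac{\sigma S_K}2\norm{R(w^{K+1}_{ag})}^2\le\frac{D_1-D_{K+1}}{2S_K}.
\end{equation}
\end{lemma}

\begin{proof}
After translating $w$ and adding a constant to $f$, we may assume that $w^*=0$, $b=0$ and $F(0)=0$. Fix $k\le K$ and write
\[
d=x^{k+1}-\hat x^k,\qquad e=B(y^{k+1}-\hat y^k),\qquad r=By^{k+1}-Ax^{k+1}.
\]

Let $m$ be the convex function obtained from $F$ by replacing $f$ with its linearization at $x^k_{md}$. Then $m(w)\le F(w)\le m(w)+\frac L2\norm{x-x^k_{md}}^2$ by convexity and \eqref{smooth}. Since $x^{k+1}_{ag}-x^k_{md}=\theta_kd$ and $S_kL\theta_k^2\le a_k\alpha\eta_k$,
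\begin{equation}\label{one}
\begin{aligned}
S_kF(w^{k+1}_{ag})&\le S_k\,m(w^{k+1}_{ag})+\tfrac{a_k\alpha\eta_k}2\norm d^2\\
&\le S_{k-1}F(w^k_{ag})+a_k\Big(m(w^{k+1})+\tfrac{\alpha\eta_k}2\norm d^2\Big),
\end{aligned}
\end{equation}
where the term with $S_{k-1}$ is absent for $k=1$.

Next apply \eqref{opt} with $u=0$ to \eqref{xstep} and \eqref{ystep}, and add. As $m(0)\le0$ and $R(x^{k+1},\hat y^k)=r-e$, we get
\begin{equation}\label{two}
\begin{aligned}
m(w^{k+1})&\le-\eta_k\inp{d,x^{k+1}}-\inp{\hat z^k-\lambda_k(r-e),Ax^{k+1}}+\inp{\hat z^k-\lambda_kr,By^{k+1}}\\
&=-\eta_k\inp{d,\hat x^k+d}-\lambda_k\inp{e,B\hat y^k+e-r}+\inp{r,\hat z^k-\lambda_kr},
\end{aligned}
\end{equation}
where the equality uses $Ax^{k+1}=B\hat y^k+e-r$.

Finally, let $V_k=\frac12D_k+\frac1{2\sigma}\norm{\hat z^k}^2$. The vectors $\hat x^k$, $B\hat y^k$ and $\hat z^k$ move by $(2-\alpha)d$, $(2-\beta)e$ and $-\sigma a_kr$, with $e=0$ in case (a). Expanding the squares gives
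\begin{equation}\label{three}
\frac{V_{k+1}-V_k}{a_k}=\eta_k\inp{d,\hat x^k+\tfrac{2-\alpha}2d}+\lambda_k\inp{e,B\hat y^k+\tfrac{2-\beta}2e}-\inp{r,\hat z^k-\tfrac{\sigma a_k}2r}.
\end{equation}

Add $a_k$ times \eqref{two} and $a_k$ times \eqref{three} to \eqref{one}. All inner products with $\hat x^k$, $B\hat y^k$ and $\hat z^k$ cancel, and so do the multiples of $\norm d^2$. For $E_k=S_{k-1}F(w^k_{ag})+V_k$ this leaves
\[
E_{k+1}-E_k\le-\frac{a_k\lambda_k}2\Big[\beta\norm e^2-2\inp{e,r}+\Big(2-\frac{\sigma a_k}{\lambda_k}\Big)\norm r^2\Big].
\]
The bracket is nonnegative: in case (a) because $e=0$ and $\sigma a_k\le2\lambda_k$, and in case (b) because it is at least $\norm{\beta e-r}^2/\beta$. Hence $E_{K+1}\le E_1=D_1/2$. Substituting \eqref{mult} and dividing by $S_K$ gives \eqref{pen}.
\end{proof}

The penalized objective controls both error measures. The first inequality in the proof below is the familiar one behind \cite[Section 2.1]{xu}.

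\begin{lemma}\label{split}
If $(w^*,z^*)$ is a KKT point, then under the hypotheses of Lemma~\ref{key},
\[
\max\big\{|F(w^{K+1}_{ag})-F(w^*)|,\ \norm{R(w^{K+1}_{ag})}\big\}\le\frac1{2S_K}\Big(D_1+\frac{\rho^2}\sigma\Big).
\]
\end{lemma}

\begin{proof}
Put $\Delta=F(w^{K+1}_{ag})-F(w^*)$ and $\delta=\norm{R(w^{K+1}_{ag})}$. By \eqref{kkt}, $\Delta\ge-\norm{z^*}\delta$, so $\Delta+\rho\delta\ge\max\{1,\norm{z^*}\}\,\delta\ge\max\{\delta,-\Delta\}$. Therefore
\[
\max\{|\Delta|,\delta\}\le\Delta+\rho\delta\le\Delta+\frac{\sigma S_K}2\delta^2+\frac{\rho^2}{2\sigma S_K},
\]
and \eqref{pen} gives the claim.
\end{proof}

\begin{remark}
In the language of \cite{oclp,xu,zhcs}, $E_k$ is the usual Lyapunov function at $z=0$. The proofs for GLALM and GLADMM in \cite{zhcs} discard its final multiplier term, and so must vary $z$ to recover the residual. By \eqref{mult}, that term already measures the residual.
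\end{remark}

\section{The G\"uler-type accelerated PGM}

GPGM \cite[Algorithm 1]{zhcs} solves \eqref{P1}. It takes $\alpha=L/\gamma$ and $\theta_k=1/t_k$, where $t_0=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\,\big)$. It combines the $x$-parts of \eqref{md}, \eqref{hat} and \eqref{ag} with the step
\[
x^{k+1}=\argmin_{x\in X}\;g(x)+\frac{\gamma\theta_k}2\Big\|x-\hat x^k+\frac1{\gamma\theta_k}\nabla f(x^k_{md})\Big\|^2 .
\]
In \cite{zhcs} this step is written for $X=\bbr^n$, and $\alpha\in(0,1]$ is assumed.

\begin{theorem}
Let $x^*$ solve \eqref{P1} and let $\gamma>L/2$. For every $k\ge1$, GPGM satisfies
\[
F(x^{k+1}_{ag})-F(x^*)\le\frac{2\gamma}{(2-\alpha)(k+1)^2}\Big(\norm{\hat x^1-x^*}^2-\norm{\hat x^{k+1}-x^*}^2\Big).
\]
\end{theorem}

\begin{proof}
In Algorithm~\ref{alg}, let $A$, $B$, $b$ and $h_2$ be zero, and take $h_1=g+\iota_X$, $a_k=\lambda_k=t_k$, $\eta_k=\gamma/t_k$ and $\sigma=1$. Since $t_k^2=t_{k-1}^2+t_k$, we have $S_k=t_k^2$, and the algorithm is GPGM. Moreover $L\theta_k=\alpha\eta_k$, so Lemma~\ref{key}(a) with $p=\gamma$ gives
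\[
t_k^2\big(F(x^{k+1}_{ag})-F(x^*)\big)\le\frac\gamma{2(2-\alpha)}\Big(\norm{\hat x^1-x^*}^2-\norm{\hat x^{k+1}-x^*}^2\Big).
\]
The left side is nonnegative, and $t_k\ge(k+1)/2$ because $t_1=1$ and $t_k\ge t_{k-1}+\frac12$.
\end{proof}

\section{The G\"uler-type accelerated LALM}

GLALM \cite[Algorithm 2]{zhcs} solves \eqref{P2}. With the parameters of \cite[Theorem 4.1]{zhcs}, it takes $\alpha=2L/\eta$, $\theta_k=2/(k+1)$ and $\hat z^1=0$. It combines the $x$-parts of \eqref{md}, \eqref{hat} and \eqref{ag} with
\begin{align*}
&x^{k+1}=\argmin_{x\in X}\;\inp{\nabla f(x^k_{md})-A^\top\hat z^k,x}+g(x)+\frac{\kappa\gamma k}4\norm{Ax-b}^2+\frac\eta{2k}\norm{x-\hat x^k}^2,\\
&z^{k+1}=\hat z^k-\gamma k(Ax^{k+1}-b),\qquad \hat z^{k+1}=(1-\kappa)\hat z^k+\kappa z^{k+1}.
\end{align*}

\begin{theorem}
Let $(x^*,z^*)$ be a KKT point of \eqref{P2}, and let $\gamma,\kappa>0$ and $\eta>L$. For every $k\ge1$, GLALM satisfies
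\[
\max\big\{|F(x^{k+1}_{ag})-F(x^*)|,\ \norm{Ax^{k+1}_{ag}-b}\big\}
\le\frac1{k(k+1)}\Big(\frac\eta{2-\alpha}\norm{x^1-x^*}^2+\frac{\rho^2}{\gamma\kappa}\Big).
\]
\end{theorem}

\begin{proof}
In \eqref{P}, take $B=0$, $h_2=0$ and $h_1=g+\iota_X$, and replace $(A,b)$ by $(-A,-b)$, so that $R(w)=Ax-b$. The two multiplier updates combine to $\hat z^{k+1}=\hat z^k-\kappa\gamma kR(w^{k+1})$. Thus GLALM is Algorithm~\ref{alg} with
\[
a_k=k,\qquad 2S_k=k(k+1),\qquad \eta_k=\eta/k,\qquad \sigma=\kappa\gamma,\qquad \lambda_k=\sigma k/2 .
\]
Since $L\theta_k\le2L/k=\alpha\eta_k$, the hypotheses of Lemma~\ref{key}(a) hold with $p=\eta$. Apply Lemma~\ref{split}.
\end{proof}

\begin{remark}
The condition $\eta>L$ means $\alpha<2$ and is implicit in \cite{zhcs}, where $\alpha\le1$ is used. For $\alpha=2$ the bound is undefined, and for $\alpha>2$ it is negative when $x^1$ is far from $x^*$.
\end{remark}

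\section{The G\"uler-type accelerated L-ADMM}\label{sec:admm}

GLADMM \cite[Algorithm 3]{zhcs} solves \eqref{P3}. Take $h_1=\iota_X$ and $h_2=g+\iota_Y$. With the parameters of \cite[Theorem 5.1]{zhcs}, the method is Algorithm~\ref{alg} with \eqref{zstep} replaced by
\begin{equation}\label{zadmm}
z^{k+1}=\hat z^k-\gamma_k(By^{k+1}-Ax^{k+1}-b),\qquad \hat z^{k+1}=(1-\kappa)\hat z^k+\kappa z^{k+1},
\end{equation}
and with
\begin{equation}\label{par}
\theta_k=\frac2{k+1},\qquad \lambda_k=\frac{\gamma N}k,\qquad \gamma_k=\frac{(2-\xi)\gamma k}{\kappa N},\qquad \eta_k=\frac{2L}{\alpha k}.
\end{equation}
In \cite{zhcs} the penalty parameter of the $y$-step is called $\tau_k$ and is set equal to $\lambda_k$. An average of the $z^k$ is also recorded there, but it does not affect the output.

\begin{theorem}\label{main}
Let $N\ge2$, $\gamma,\kappa>0$, $\alpha,\xi\in(0,2)$ and $1/\xi\le\beta<2$. Let $w^*=(x^*,y^*)$ solve \eqref{P3}, and put
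\[
\epsilon_N=\frac{2L\norm{x^1-x^*}^2}{\alpha(2-\alpha)N(N-1)}+\frac{\gamma\norm{By^1-By^*}^2}{(2-\beta)(N-1)},
\qquad \mu_N=\frac{\gamma(2-\xi)(N-1)}2 .
\]
Then, from any starting point $(x^1,y^1)$, GLADMM satisfies
\begin{equation}\label{mainpen}
F(w^N_{ag})-F(w^*)+\frac{\mu_N}2\norm{By^N_{ag}-Ax^N_{ag}-b}^2\le\epsilon_N .
\end{equation}
If $(w^*,z^*)$ is a KKT point, then
\begin{equation}\label{mainrate}
\max\big\{|F(w^N_{ag})-F(w^*)|,\ \norm{By^N_{ag}-Ax^N_{ag}-b}\big\}\le\epsilon_N+\frac{\rho^2}{\gamma(2-\xi)(N-1)} .
\end{equation}
In particular, under \eqref{sourcepar} both errors are at most \eqref{source}.
\end{theorem}

\begin{proof}
Take $a_k=k$ and $\sigma=(2-\xi)\gamma/N$. Then $a_k/S_k=2/(k+1)$ and $\kappa\gamma_k=\sigma a_k$, so \eqref{zadmm} reduces to \eqref{zstep}. For $k\le N$,
\[
L\theta_k\le\frac{2L}k=\alpha\eta_k,\qquad
\sigma a_k=(2-\xi)\frac{k^2}{N^2}\lambda_k\le\Big(2-\frac1\beta\Big)\lambda_k .
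\]
Hence the hypotheses of Lemma~\ref{key}(b) hold with $p=2L/\alpha$, $q=\gamma N$ and $K=N-1$. Here $2S_K=N(N-1)$, so $D_1/(2S_K)=\epsilon_N$ and $\sigma S_K=\mu_N$. Lemmas~\ref{key} and~\ref{split} give \eqref{mainpen} and \eqref{mainrate}. For $\kappa\ge1$, each term on the right of \eqref{mainrate} is at most the corresponding term of \eqref{source}.
\end{proof}

\begin{remark}
Under \eqref{par} the product $\kappa\gamma_k$ does not depend on $\kappa$, and so neither does the output. This is why $\kappa$ is absent from \eqref{mainrate}. Also, \eqref{mainpen} needs no multiplier. It always gives $F(w^N_{ag})-F(w^*)\le\epsilon_N$, and it gives $\norm{R(w^N_{ag})}=O(N^{-1/2})$ whenever $F$ is bounded below on $X\times Y$.
\end{remark}

\begin{remark}
In \cite{zhcs}, the $O(1/N^2)$ term of \eqref{source} is compared with an $O(1/N^{3/2})$ term in the feasibility bound for AL-ADMM. Both orders follow from \eqref{mainpen}. With $\delta=\norm{R(w^N_{ag})}$, inequalities \eqref{kkt} and \eqref{mainpen} give $\frac{\mu_N}2\delta^2-\norm{z^*}\delta\le\epsilon_N$, and hence
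\[
\delta\le\frac{2\norm{z^*}}{\mu_N}+\sqrt{\frac{2\epsilon_N}{\mu_N}} .
\]
Splitting the square root gives a term in $L$ of order $1/N^{3/2}$. Bounding it instead by $\epsilon_N+1/(2\mu_N)$ gives a term in $L$ of order $1/N^2$. Theorem~\ref{main} allows $\alpha=\beta=\kappa=\xi=1$, in which case GLADMM is AL-ADMM. So both forms of the bound hold with or without extrapolation.
\end{remark}

\section{Conclusion}

The convergence theorems for GPGM, GLALM and GLADMM follow from a single bound on the objective plus a quadratic penalty. Its proof adds the averaging inequality \eqref{one}, the optimality inequality \eqref{two} and the expansion \eqref{three}, and then reads the multiplier as a residual through \eqref{mult}. This recovers the bounds of \cite{zhcs} for the first two methods and gives a smaller bound for the third.

\begin{thebibliography}{99}

\bibitem{nesterov}
Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27:372--376, 1983.

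\bibitem{guler}
O.~G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM Journal on Optimization}, 2:649--664, 1992.

\bibitem{zhcs}
B.~Zhou, L.~Hou, X.~Cai, and H.~Sun. The G\"uler-type acceleration for proximal gradient, linearized augmented Lagrangian and linearized alternating direction method of multipliers. arXiv:2511.17157, 2025.

\bibitem{eb}
J.~Eckstein and D.~P. Bertsekas. On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Mathematical Programming}, 55:293--318, 1992.

\bibitem{tseng}
P.~Tseng. Approximation accuracy, gradient methods, and error bound for structured convex optimization. \emph{Mathematical Programming}, 125:263--295, 2010.

\bibitem{xu}
Y.~Xu. Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming. \emph{SIAM Journal on Optimization}, 27:1459--1484, 2017. arXiv:1606.09155.

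\bibitem{bai}
J.~Bai, Y.~Chen, Y.-H. Dai, and Y.-J. Liu. A faster proximal-indefinite augmented Lagrangian method with $O(1/k^2)$ convergence rate. Preprint, Optimization Online, 2025.

\bibitem{oclp}
Y.~Ouyang, Y.~Chen, G.~Lan, and E.~Pasiliao Jr. An accelerated linearized alternating direction method of multipliers. \emph{SIAM Journal on Imaging Sciences}, 8:644--681, 2015. arXiv:1401.6607.

\bibitem{st}
S.~Sabach and M.~Teboulle. Faster Lagrangian-based methods in convex optimization. \emph{SIAM Journal on Optimization}, 32:204--227, 2022. arXiv:2010.14314.

\bibitem{zspy}
B.~Zhang, H.~Song, X.~Pang, and Y.~Yang. A Lagrangian framework with faster ergodic and nonergodic convergence rates for convex optimization. arXiv:2612.04964, 2026.

\bibitem{malitsky}
Y.~Malitsky. The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems. arXiv:1706.02602, 2017.

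\bibitem{trandinh}
Q.~Tran-Dinh. Proximal alternating penalty algorithms for constrained convex optimization. arXiv:1711.01367, 2017.

\end{thebibliography}

\end{document}
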